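# Optimal numbers of kernel evaluations for learning with the hinge and ε-insensitive losses under eigenvalue decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online gradient descent in a reproducing kernel Hilbert space (RKHS) spends of the order of $T^2$ kernel evaluations on $T$ examples. If the eigenvalues of the integral operator decay like $j^{-1/p}$, $0<p<1$, the Nyström method reduces this to about $T^{1+p}$. We improve both counts by a power of $T$, for every convex Lipschitz loss. Up to logarithmic factors, $T^{\max\{1,2p\}}$ evaluations give excess generalization error $T^{-1/2}$ over a fixed ball, and $T^{\max\{1+p/2,\,2p\}}$ evaluations give RKHS distance $T^{-1/2}$ to the regularizing function. For the hinge, pinball and ε-insensitive losses, with a large enough ball or a small enough regularization parameter, both exponents are worst-case optimal among algorithms that see the inputs only through the kernel and return a kernel expansion. The estimator attaining them solves nonconvex problems. We also give a polynomial-time one-pass algorithm which improves on $T^{1+p}$ for every $p$, and attains the two optimal exponents for $p\le1/4$ and $p\le 2/5$ respectively.

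**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, nonsmooth loss, kernel evaluations, multilevel method, lower bounds.

**AMS Subject Classification Numbers:** 68Q32, 68T05, 62G08.

## 1 Introduction

Let $X$ be a compact subset of a Euclidean space, $Y\subset\mathbb R$ a bounded set and $\rho$ a distribution on $Z=X\times Y$ with marginal $\rho_X$. Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $\mathcal H_K$ be its RKHS, and write $K_x=K(x,\cdot)$. Throughout, the loss $V(y,\cdot)$ is convex and 1-Lipschitz, and $V(\cdot,0)$ is bounded. The *generalization error* and the *regularizing function* are

$$\mathcal E(f)=\int_ZV(y,f(x))\,d\rho,\qquad f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|_K^2\Big\}.\tag{1.1}$$

Pontil, Ying and Zhou [19] studied the online algorithm

$$f_{t+1}=f_t-\eta_t\big(V_2'(y_t,f_t(x_t))K_{x_t}+\lambda f_t\big),\tag{1.2}$$

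where $V_2'$ is the left derivative in the second variable, as an inexpensive substitute for Tikhonov regularization. They bounded two quantities: the *strong error* $\|f_{T+1}-f_\lambda\|_K$ and the excess generalization error. With suitable step sizes, projection and averaging, such algorithms reach strong error $O(1/(\lambda\sqrt T))$ and excess error $O(R/\sqrt T)$ over the ball of radius $R$ [16]. However, computing the values $f_t(x_t)$ in (1.2) takes up to $T(T-1)/2$ kernel evaluations, which is essentially the whole kernel matrix.

We ask how many evaluations these two accuracies really require. Without assumptions on the kernel, order $T^2$ can be necessary [4]. Kernels used in practice have decaying spectra, so we consider the operator $L_Kf=\int_Xf(x)K_x\,d\rho_X$ on $\mathcal H_K$. It satisfies $\langle f,L_Kf\rangle_K=\|f\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. For $0<p<1$, let $\mathcal P_p$ be the class of pairs $(K,\rho)$ for which its ordered eigenvalues satisfy

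$$\mu_j(L_K)\le j^{-1/p},\qquad j\ge1.\tag{1.3}$$

A constant factor in (1.3) can be removed by rescaling $K$.

On $\mathcal P_p$, the Nyström method keeps the rate $T^{-1/2}$ by comparing each example with about $T^p$ landmarks [5]. We show that this is wasteful: most examples need to be compared with only a few landmarks, even when the loss is not differentiable and the data concentrate at its kinks. The optimal count has a phase transition, at $p=1/2$ for the generalization error and at $p=2/3$ for the strong error.

Section 2 states the results. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2 Main results

The letter $C$ denotes constants depending only on $p$. The notation $\widetilde O$ hides such constants and fixed powers of $\log T$, where $T\ge2$.

### 2.1 Kernel algorithms and loss functions

**Definition 1.** A *kernel algorithm* draws i.i.d. examples $(x_i,y_i)$, $1\le i\le n$, for a number $n$ of its choice. It sees the labels, and has access to the inputs only by requesting values $K(x_i,x_{i'})$. It may be adaptive and randomized. It returns the coefficients of a function $\hat f=\sum_ic_iK_{x_i}$. Its *cost* is the supremum over $\mathcal P_p$ of the expected number of requests.

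Algorithm (1.2) and the Nyström method are of this type. The upper bounds below hold for every loss allowed in Section 1. The lower bounds concern the following class.

**Definition 2.** The loss $V$ is *kinked* if there are a probability measure $\nu$ on $Y$, a point $s_0\ne0$ and numbers $u_0,a_+,a_->0$ such that $\varphi(s)=\int V(y,s)\,d\nu(y)$ satisfies

$$\varphi(s_0+u)=\varphi(s_0)+\max\{a_+u,-a_-u\},\qquad|u|\le u_0.\tag{2.1}$$

The usual piecewise linear losses are kinked.

1. For the hinge loss $(1-ys)_+$ on $Y=\{1,-1\}$, take $\nu(\{1\})=3/4$ and $s_0=1$.
2. For the loss $(|y-s|-\varepsilon)_+$ on $Y=[-M,M]$ with $0\le\varepsilon<M$, take $\nu$ uniform on $\{M-2\varepsilon,M\}$ and $s_0=M-\varepsilon$.
3. For the pinball loss on $[-M,M]$, take $\nu=\delta_M$ and $s_0=M$.

Our algorithms use a hierarchy of landmark sets $S_l\subset X$. We write $H_l=\mathrm{span}\{K_x:x\in S_l\}$ and let $P_l$ be the orthogonal projection onto $H_l$. Once the kernel matrix of $S_l$ is known, $|S_l|$ evaluations determine $P_lK_x$, and hence $(P_lf)(x)=\langle f,P_lK_x\rangle_K$ for every $f$ spanned by landmarks.

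**Proposition 1.** *Let $T=2^J$ and $(K,\rho)\in\mathcal P_p$. There is a one-pass procedure which reads $O(JT)$ inputs, has cost $\widetilde O(T^{\max\{1,2p\}})$, and returns sets $\emptyset=S_0\subseteq\dots\subseteq S_J$ with $|S_l|\le CJ2^{pl}$, together with the kernel matrix of $S_J$. With probability at least $1-1/T$, for all $l\le J$ and $f\in\mathcal H_K$,*

$$\|(I-P_l)f\|_\rho\le2^{-l/2}\|(I-P_l)f\|_K,\qquad\int_X\|(I-P_l)K_x\|_K^2\,d\rho_X\le C2^{-(1-p)l}.\tag{2.2}$$

We also need a uniform deviation bound involving only second moments. Let $\widehat{\mathbb E}_n$ denote the average over $n$ i.i.d. examples.

**Proposition 2.** *Let $h$ range over the ball of radius $r$ about $0$ in a subspace of $\mathcal H_K$ of dimension at most $m$, $m\ge1$. Suppose that functions $g_h$ on $Z$ satisfy*

$$|g_h-g_{h'}|\le4\|h-h'\|_K,\qquad|g_h(z)|\le|w(z)+\langle h,\Phi(z)\rangle_K|$$

*for some $w:Z\to\mathbb R$ and $\Phi:Z\to\mathcal H_K$ with $\sup_h\mathbb E(w+\langle h,\Phi\rangle_K)^2\le\sigma^2$. Then, for $n\le T=2^J$,*

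$$\mathbb E\sup_h|(\widehat{\mathbb E}_n-\mathbb E)g_h|\le C\bigg(\sigma\sqrt{\frac{mJ}n}+r\sqrt{\frac{\mathbb E\|\Phi\|_K^2}n}+\frac rT\bigg).$$

Both propositions are proved in the appendix.

### 2.2 Optimal costs and generalization error rates

The first theorem concerns the generalization error.

**Theorem 1.** *Let $0<p<1$.*

*(a) For every $R>0$ there is a kernel algorithm with $\widetilde O(T)$ examples and cost $\widetilde O(T^{\max\{1,2p\}})$ such that, on all of $\mathcal P_p$,*

$$\mathbb E\,\mathcal E(\hat f)-\inf_{\|f\|_K\le R}\mathcal E(f)\le\widetilde O\big(R/\sqrt T\big).\tag{2.3}$$

*(b) If $V$ is kinked, there are $c,R_0>0$, depending only on $V$ and $p$, with the following property. For $R\ge R_0$ and every kernel algorithm of cost at most $cT^{\max\{1,2p\}}$, the left side of (2.3) is at least $c/\sqrt T$ for some $(K,\rho)\in\mathcal P_p$.*

Thus, for a kinked loss, polylogarithmically many evaluations per example suffice exactly when $p\le1/2$. The strong error behaves differently.

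**Theorem 2.** *Let $0<p<1$.*

*(a) For every $\lambda>0$ there is a kernel algorithm with $\widetilde O(T)$ examples and cost $\widetilde O(T^{\max\{1+p/2,\,2p\}})$ such that, on all of $\mathcal P_p$,*

$$\mathbb E\|\hat f-f_\lambda\|_K\le\widetilde O\big(1/(\lambda\sqrt T)\big).\tag{2.4}$$

*(b) If $V$ is kinked, there are $c,\lambda_0>0$, depending only on $V$ and $p$, with the following property. For $0<\lambda\le\lambda_0$, $T\ge\lambda^{-2}$ and every kernel algorithm of cost at most $cT^{\max\{1+p/2,\,2p\}}$, the left side of (2.4) is at least $c/(\lambda\sqrt T)$ for some $(K,\rho)\in\mathcal P_p$.*

The lower bounds restrict neither the number of examples nor the norm of the output. Their proofs also show that an algorithm with only $cT$ examples incurs the same errors whatever its cost. So, in the ranges covered by (b) and for fixed $R$, the accuracies (2.3) and (2.4) are statistically optimal up to logarithms.

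The algorithms in (a) minimize nonconvex functions of $\widetilde O(T^p)$ variables, and we do not claim that they run in polynomial time. The next result does. We allow linear algebra, minimization of a convex quadratic over a ball, and sampling from the one-dimensional distribution (3.5), which is explicit for the losses listed above.

**Theorem 3.** *Let $0<p<1$. There are polynomial-time kernel algorithms which read each of $\widetilde O(T)$ examples once and achieve*

- *(2.3) at cost $\widetilde O(T^{\max\{1,\,(2+4p)/3\}})$;*
- *(2.4) at cost $\widetilde O(T^{\max\{1+p/2,\,(2+4p)/3\}})$.*

Both exponents are smaller than $1+p$ for every $p<1$. They equal the optimal exponents when $p\le1/4$ and $p\le2/5$ respectively. For larger $p$ we do not know whether the optimal cost can be attained in polynomial time.

To illustrate the results, let $f_\rho^V$ minimize $\mathcal E$ over all measurable functions, and let $\mathcal D(\lambda)=\mathcal E(f_\lambda)-\mathcal E(f_\rho^V)+\frac\lambda2\|f_\lambda\|_K^2$.

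**Example 1.** Let $V(y,s)=(|y-s|-\varepsilon)_+$. Let $\mathcal H_K$ be the Sobolev space of order $m>n/2$ on $[0,1]^n$, and let $\rho_X$ have a bounded density. After rescaling $K$, (1.3) holds with $p=n/(2m)$. Suppose $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for some $0<\beta\le1$. If $m\ge n$, then $\widetilde O(T)$ examples and $\widetilde O(T)$ kernel evaluations give

$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_\rho^V)\le\widetilde O\big((1+c_\beta)T^{-\beta/(1+\beta)}\big).$$

If $m\ge2n$, this is achieved in one pass and in polynomial time.

For this loss, Example 2 of [19] gives a rate close to $T^{-\beta/(2+2\beta)}$ with order $T^2$ evaluations, without a spectral assumption. The new feature of Example 1 is its cost.

### 2.3 Related work

The cost model is that of Cesa-Bianchi, Mansour and Shamir [4]. For the absolute loss and unrestricted kernels, they showed that learning on a subsample is optimal, which corresponds to the endpoint $p=1$. Our construction in Section 4.2 is a rescaled variant of their random block matrices. Fernández, Woodruff and Yasuda [8] determined, up to a logarithm, the number of evaluations needed to approximate the coefficient vector of kernel ridge regression.

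For Lipschitz losses under (1.3), the best count known to us is the $T^{1+p}$ of Della Vecchia, De Vito, Mourtada and Rosasco [5]. Fast online methods exist for smooth losses when an eigenbasis is explicitly available [1], which is not the case here.

Telescoping over levels is the multilevel Monte Carlo idea of Heinrich [11] and Giles [9]; see [20] for its randomized form and [12] for its use in stochastic optimization. Multilevel gradient estimates rely on small differences between gradients at neighbouring levels, and this fails at a kink. Sections 3.2 and 3.3 give two ways around the difficulty. For least squares, the benefit of reading features at unequal frequencies appears in [13].

Proposition 1 combines residual sampling [6], its implementation by rejection [7], and multiscale landmark selection [15, 21]. We add early rejection, without which the selection alone would cost $T^{1+p}$. The update in Section 3.3 is a form of the online Newton step [10], used with kernels in [3]. Its smoothing function comes from the theory of self-concordance [18]. The majority selection in Section 3.4 is due to Nemirovski and Yudin [17].

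## 3 Proofs of the upper bounds

Increasing $T$ by a factor of at most four, we assume $T=2^J$ with $J$ even. We first run the procedure of Proposition 1, and use fresh examples afterwards. In Lemmas 1–3 the landmarks are fixed and satisfy (2.2). The cost bounds use only the sizes $|S_l|$, so they hold in any case.

### 3.1 A local problem

For $\lambda\ge0$ put $\mathcal Q(f)=\mathcal E(f)+\frac\lambda2\|f\|_K^2$. If $\lambda>0$, let $f^*$ minimize $\mathcal Q$ on $H_J$ and put $\tau=1/(\lambda\sqrt T)$. Strong convexity gives

$$\tfrac\lambda2\|f-f^*\|_K^2\le\mathcal Q(f)-\mathcal Q(f^*),\qquad f\in H_J,\tag{3.1}$$

and the same inequality holds for $f_\lambda$ on $\mathcal H_K$.

We shall minimize $\mathcal Q$ over a ball $\mathcal B=\{f\in H_J:\|f-f^\circ\|_K\le r\}$, with $f^\circ\in H_J$, in two cases.

- **(G)** $\lambda=0$, $f^\circ=0$ and $r=R$. Here we set $l_0=0$ and $k(l)=l$.
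- **(S)** $\lambda>0$, $f^*\in\mathcal B$ and $\tau\le r\le2/\lambda$. Here we set $l_0=J/2$ and $k(l)=2l-J$.

For $l_0\le l\le J$ put $\omega_l=2^{-k(l)}$. In both cases $0\le k(l)\le l$, and $\omega_l$ decreases geometrically from $\omega_{l_0}=1$ to $\omega_J=1/T$.

**Lemma 1.** *If $\lambda>0$, then $\|f^*\|_K,\|f_\lambda\|_K\le2/\lambda$ and $\|f^*-f_\lambda\|_K\le2\tau$. In cases (G) and (S), every $f\in\mathcal B$ satisfies $\lambda\|f\|_K\le6$, $\|f\|_K\le6r\sqrt T$ and*

$$\|(I-P_l)f\|_\rho\le4r\sqrt{\omega_l},\qquad l_0\le l\le J.\tag{3.2}$$

*Proof.* Case (G) is immediate from (2.2). Let $\lambda>0$ and $g\in\{f^*,f_\lambda\}$. Since $\mathcal Q(g)\le\mathcal Q(P_lg)$,

$$\tfrac\lambda2\|(I-P_l)g\|_K^2\le\mathcal E(P_lg)-\mathcal E(g)\le\|(I-P_l)g\|_\rho\le2^{-l/2}\|(I-P_l)g\|_K.$$

Hence $\|(I-P_l)g\|_K\le2^{1-l/2}/\lambda$ and $\|(I-P_l)g\|_\rho\le2^{1-l}/\lambda$. Taking $l=0$ bounds the two norms. Taking $l=J$ gives

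$$\tfrac\lambda2\|f^*-f_\lambda\|_K^2\le\mathcal Q(P_Jf_\lambda)-\mathcal Q(f_\lambda)\le2/(\lambda T).$$

In case (S), each $f\in\mathcal B$ is within $2r$ of $f^*$. So $\|f\|_K\le6/\lambda\le6r\sqrt T$. Moreover $2^{-l}/\lambda=\tau\sqrt{\omega_l}$, and therefore $\|(I-P_l)f\|_\rho\le2\tau\sqrt{\omega_l}+2r2^{-l/2}\le4r\sqrt{\omega_l}$. □

### 3.2 Multilevel risk minimization

Put $n_l=\lceil T\omega_l^{1-p}\rceil$ and $\Delta_lf(z)=V(y,P_{l+1}f(x))-V(y,P_lf(x))$. For $f\in H_J$, the sum

$$\widehat{\mathcal E}(f)=\widehat{\mathbb E}_TV(y,P_{l_0}f(x))+\sum_{l=l_0}^{J-1}\widehat{\mathbb E}_{n_l}\Delta_lf\tag{3.3}$$

is an unbiased estimate of $\mathcal E(f)$. Level $l$ uses the first $n_l$ of the $T$ examples. The values of $\Delta_lf$ are small although its derivative in $f$ need not be, so we work with values only.

**Lemma 2.** *In cases (G) and (S), a minimizer $\hat f$ of $\widehat{\mathcal E}(f)+\frac\lambda2\|f\|_K^2$ over $\mathcal B$ satisfies*

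$$\mathbb E\,\mathcal Q(\hat f)-\min_{\mathcal B}\mathcal Q\le CJ^3r/\sqrt T.\tag{3.4}$$

*It requires $\widetilde O(T2^{pl_0}+T^{2p})$ kernel evaluations.*

*Proof.* The number of evaluations is at most $T|S_{l_0}|+\sum_ln_l|S_{l+1}|$. The sequence $\omega_l^{1-p}2^{pl}$ is geometric, with end values $2^{pl_0}$ and $T^{2p-1}$. This gives the cost.

Let $h$ range over $\{h\in H_J:\|h\|_K\le r\}$. Then

$$\mathcal Q(\hat f)-\min_{\mathcal B}\mathcal Q\le2\sup_h\big|(\widehat{\mathcal E}-\mathcal E)(f^\circ+h)-(\widehat{\mathcal E}-\mathcal E)(f^\circ)\big|.$$

By symmetrization and contraction [2, Chapter 11], the first term of (3.3) contributes at most $4r/\sqrt T$ to the expected supremum.

Fix $l$ and write $k=k(l)$. Since $\Delta_l(f^\circ+h)$ depends on $h$ only through $P_{l+1}h$,

$$\Delta_l(f^\circ+h)-\Delta_lf^\circ=\big[\Delta_l(f^\circ+P_kh)-\Delta_lf^\circ\big]+\sum_{j=k}^l\big[\Delta_l(f^\circ+P_{j+1}h)-\Delta_l(f^\circ+P_jh)\big].$$

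Each bracket is 4-Lipschitz in $h$. We apply Proposition 2 to each one, with $n=n_l\ge T2^{-(1-p)k}$.

The first bracket depends on $P_kh$, so $m\le CJ2^{pk}$. Because $(P_{l+1}-P_l)P_k=0$, it is dominated by $|w|$ with $w=2(P_{l+1}-P_l)f^\circ$. Thus $\Phi=0$, and (3.2) gives $\sigma\le16r2^{-k/2}$.

The bracket with index $j$ depends on $P_{j+1}h$, so $m\le CJ2^{pj}$. It is dominated by $|\langle h,\Phi\rangle_K|$ with $\Phi=2(P_{j+1}-P_j)K_x$. By (2.2), $\sigma\le2r2^{-j/2}$ and $\mathbb E\|\Phi\|_K^2\le C2^{-(1-p)j}$.

As $j\ge k$, every bracket contributes at most $CJr/\sqrt T$. There are at most $(J+1)^2$ brackets in total. □

### 3.3 A multilevel online algorithm

An online algorithm uses derivatives, and at a kink these can differ by a constant between neighbouring levels. We smooth the loss in such a way that this noise is small in the direction of the minimizer. A preconditioner then absorbs the noise in the other directions.

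Let $M_0=\|f^\circ\|_K+r$. Given an example $(x,y)$, draw $\tilde y\in[-M_0,M_0]$ with

$$\mathrm{Prob}\{\tilde y<s\mid x,y\}=\tfrac12\big(1+V_2'(y,s)\big),\qquad-M_0<s\le M_0.\tag{3.5}$$

Comparing left derivatives shows that $\mathbb E[|s-\tilde y|\mid x,y]-V(y,s)$ is constant in $s\in[-M_0,M_0]$. Put $\delta=r/\sqrt T$ and

$$\psi(e)=|e|-\delta\log(1+|e|/\delta),\qquad\widetilde{\mathcal Q}(f)=\mathbb E\,\psi(f(x)-\tilde y)+\tfrac\lambda2\|f\|_K^2.$$

Since $M_0\le6r\sqrt T$, the functions $\widetilde{\mathcal Q}$ and $\mathcal Q$ differ on $\mathcal B$ by a constant, up to an error of at most $CJ\delta$.

The derivative $\psi'(e)=e/(\delta+|e|)$ is bounded by one and satisfies

$$(\psi'(e)-\psi'(e'))(e-e')\ge\frac{\delta(e-e')^2}{(\delta+|e|)(\delta+|e'|)},\qquad|\psi'(e)-\psi'(e')|\le\frac{2|e-e'|}{\delta+|e|}.\tag{3.6}$$

Both inequalities follow by passing to the common denominator. The numerator is then $\delta(e-e')+(e|e'|-e'|e|)$, and the second summand has the sign of $e-e'$ and size at most $2|e'||e-e'|$.

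For $l_0\le l<J$ set

$$\pi_l=\omega_l^{(1-p)/3},\qquad\eta_l=\frac{\omega_l^{-p/3}}{240Jr\sqrt T}.$$

Start from $f_1=f^\circ$ and the operator $W_0=\delta^{-1}I$ on $H_J$. At step $t\le T$, draw a new $(x,\tilde y)$ and an independent uniform $U\in[0,1]$. With $v_l=\psi'(P_lf_t(x)-\tilde y)P_lK_x$, define

$$\begin{aligned}
g_{t,l}&=\frac{\mathbf 1\{U\le\pi_l\}}{\pi_l}(v_{l+1}-v_l),&
g_t&=v_{l_0}+\lambda f_t+\sum_{l=l_0}^{J-1}g_{t,l},\\
W_t&=W_{t-1}+\sum_{l=l_0}^{J-1}\eta_l\,g_{t,l}\otimes g_{t,l},\qquad&
f_{t+1}&=\arg\min_{f\in\mathcal B}\|f-f_t+W_t^{-1}g_t\|_{W_t}.
\end{aligned}\tag{3.7}$$

Here $\|f\|_W^2=\langle f,Wf\rangle_K$. The input is compared with $S_{l+1}$ only if $U\le\pi_l$.

**Lemma 3.** *In cases (G) and (S), the average $\hat f=T^{-1}\sum_{t\le T}f_t$ satisfies (3.4). The expected number of kernel evaluations is $\widetilde O(T2^{pl_0}+T^{(2+4p)/3})$.*

*Proof.* A step costs at most $|S_{l_0}|+\sum_l\pi_l|S_{l+1}|$ in expectation. The geometric sequence $\omega_l^{(1-p)/3}2^{pl}$ has end values $2^{pl_0}$ and $T^{(4p-1)/3}$. This gives the cost.

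Let $u$ minimize $\widetilde{\mathcal Q}$ on $\mathcal B$. Put $h_t=f_t-u$ and $G_t=\langle\nabla\widetilde{\mathcal Q}(f_t),h_t\rangle_K$, with the gradient taken in $H_J$. Then $G_t\ge\widetilde{\mathcal Q}(f_t)-\widetilde{\mathcal Q}(u)\ge0$. Let $\mathbb E_t$ denote expectation given the earlier steps. By telescoping, $\mathbb E_tg_t=\nabla\widetilde{\mathcal Q}(f_t)$.

The projection in (3.7) gives $\|h_{t+1}\|_{W_t}\le\|h_t-W_t^{-1}g_t\|_{W_t}$. Squaring and summing, we obtain

$$2\sum_t\mathbb EG_t\le r\sqrt T+\sum_{t,l}\eta_l\,\mathbb E\langle g_{t,l},h_t\rangle_K^2+\sum_t\mathbb E\|g_t\|_{W_t^{-1}}^2.\tag{3.8}$$

*The middle term of (3.8).* Let $e=f_t(x)-\tilde y$ and $\Gamma=|h_t(x)|/(\delta+|e|)$. Optimality of $u$ gives $\langle\nabla\widetilde{\mathcal Q}(u),h_t\rangle_K\ge0$. The first inequality in (3.6), with $e'=e-h_t(x)$, therefore yields

$$G_t\ge\langle\nabla\widetilde{\mathcal Q}(f_t)-\nabla\widetilde{\mathcal Q}(u),h_t\rangle_K\ge\delta\,\mathbb E_t\frac{\Gamma^2}{1+\Gamma}\ge\delta(\mathbb E_t\Gamma-1).\tag{3.9}$$

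Write $e_l=(I-P_l)f_t(x)$. We have

$$\langle v_l-v_J,h_t\rangle_K=\big(\psi'(e-e_l)-\psi'(e)\big)h_t(x)-\psi'(e-e_l)\,(I-P_l)h_t(x).$$

By (3.6) and $|h_t(x)|\le2r$, the first summand has size at most

$$2\min\{2r,|e_l|\Gamma\}\le2(2r)^{2/3}(|e_l|\Gamma)^{1/3}.$$

Hölder's inequality, followed by (2.2), (3.2) and (3.9), gives

$$\mathbb E_t\langle v_l-v_J,h_t\rangle_K^2\le8(2r)^{4/3}(\mathbb E_te_l^2)^{1/3}(\mathbb E_t\Gamma)^{2/3}+8r^22^{-l}\le60r^2\omega_l^{1/3}(1+G_t/\delta).$$

Applying this at $l$ and $l+1$, we get $\mathbb E_t\langle g_{t,l},h_t\rangle_K^2\le240r^2\omega_l^{p/3}(1+G_t/\delta)$. By the choice of $\eta_l$, the middle term of (3.8) is at most $\sum_t(\delta+\mathbb EG_t)$.

*The last term of (3.8).* Put $W_{t,l}=W_0+\eta_l\sum_{i\le t}g_{i,l}\otimes g_{i,l}\preceq W_t$. Since $\|v_{l_0}+\lambda f_t\|_K\le7$,

$$\|g_t\|_{W_t^{-1}}^2\le(J+1)\Big(49\delta+\sum_l\|g_{t,l}\|_{W_{t,l}^{-1}}^2\Big).$$

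The rank-one determinant formula gives

$$\eta_l\|g_{t,l}\|_{W_{t,l}^{-1}}^2=1-\frac{\det W_{t-1,l}}{\det W_{t,l}}\le\log\frac{\det W_{t,l}}{\det W_{t-1,l}}.$$

Moreover,

$$\mathbb E\,g_{t,l}\otimes g_{t,l}\preceq\frac2{\pi_l}(P_lL_KP_l+P_{l+1}L_KP_{l+1}),\qquad\frac{2\delta T\eta_l}{\pi_l}\le\omega_l^{-1/3}.$$

The function $A\mapsto\log\det(I+A)$ is increasing, concave and subadditive on positive semidefinite operators, and compressions of $L_K$ satisfy (1.3). Hence

$$\sum_t\mathbb E\|g_{t,l}\|_{W_{t,l}^{-1}}^2\le\frac2{\eta_l}\sum_{j\ge1}\log\big(1+\omega_l^{-1/3}j^{-1/p}\big)\le\frac{C\omega_l^{-p/3}}{\eta_l}\le CJr\sqrt T.$$

Substituting both estimates into (3.8) gives $\sum_t\mathbb EG_t\le CJ^3r\sqrt T$. Convexity of $\widetilde{\mathcal Q}$ and the smoothing error $CJ\delta$ now give (3.4). □

### 3.4 From the local problem to the theorems

**Proof of Theorems 1(a), 2(a) and 3.** We use the solver of Lemma 2 for Theorems 1 and 2, and that of Lemma 3 for Theorem 3. In each case the stated cost covers that of Proposition 1.

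For (2.3), run the solver once in case (G). If $\|f\|_K\le R$, then $P_Jf\in\mathcal B$, and (2.2) gives $\mathcal E(P_Jf)\le\mathcal E(f)+R/\sqrt T$. Thus (3.4) implies (2.3). The event on which (2.2) fails contributes at most $2R/T$.

For (2.4), start with $f^\circ=0$ and $r=2/\lambda$. While $r\ge C_1J^3\tau$, perform the following stage, where $C_1\ge1$ is a large constant.

1. Run the solver independently $\lceil C_1J\rceil$ times on $\mathcal B$.
2. Choose as the new $f^\circ$ an output lying within $r/3$ of more than half of the outputs. If there is none, choose any output.
3. Halve $r$.

The distances in step 2 are computed from the kernel matrix of $S_J$. There are at most $J$ stages.

Suppose that $f^*\in\mathcal B$ at the start of a stage. By (3.1), (3.4) and Markov's inequality, each output is within $r/6$ of $f^*$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the outputs, except with probability $T^{-2}$. An output as in step 2 then exists, and every such output is within $r/2$ of $f^*$. So $f^*$ lies in the next ball.

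Consequently the final centre is within $C_1J^3\tau$ of $f^*$, except with probability $2/T$. Its norm never exceeds the sum $4/\lambda$ of the radii. Lemma 1 now gives (2.4). □

**Proof of Example 1.** Take $\lambda=T^{-1/(1+\beta)}$ and $R^2=2c_\beta\lambda^{\beta-1}$. Then $\|f_\lambda\|_K\le R$, $\mathcal E(f_\lambda)-\mathcal E(f_\rho^V)\le c_\beta\lambda^\beta$ and $R/\sqrt T=\sqrt{2c_\beta}\,\lambda^\beta$. Apply Theorems 1(a) and 3. □

## 4 Lower bounds

Let $V$ be kinked, and put $a=\min\{a_+,a_-\}\le1$ and $v_0=\frac12\min\{|s_0|,u_0\}$. Convexity and (2.1) give

$$\varphi(s)-\varphi(s_0)\ge a|s-s_0|,\qquad s\in\mathbb R.\tag{4.1}$$

In this section constants may depend on $V$ and $p$.

### 4.1 Hidden signs

We use the linear kernel on the unit ball of a Euclidean space, and identify functions with vectors $w$. The vectors $e_*,e_0,e_j,e_{j,\zeta}$ below are orthonormal. Labels have law $\nu$ and are independent of the inputs, so $\mathcal E(w)=\int\varphi(\langle w,x\rangle)\,d\rho_X$.

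For an even $d\ge2$ and $0<v\le v_0$, put

$$\gamma=c_0d^{-1/p},\qquad\kappa=\sqrt{\gamma d},\qquad b_v=b(1-v/s_0),$$

where $b$ and $c_0$ are small constants. Note that $0<b_v\le3b/2$.

Every input has a *common part* in $\mathrm{span}\{e_*,e_0\}$, of norm at most $2b$. It may also have a *private part* of norm $\kappa$, attached to a *cell* $j\in\{1,\dots,d\}$. Private parts in different cells are orthogonal.

In both constructions, the second moment matrix of the private part has rank at most $2d$ and norm at most $\gamma$. So $L_K$ has at most $2d+2$ nonzero eigenvalues. The first two are at most $8b^2+2\gamma$, and the others are at most $2\gamma$. We fix $b\le1$ and $c_0\le\min\{v_0,v_0^2,a/2\}$ so small that, for every $d$, the inputs lie in the unit ball and (1.3) holds. We then set $\lambda_0=\min\{1,ab^2/(16|s_0|)\}$.

Inputs are either *plain* or *masked*. A masked input is determined by a uniformly distributed cell $j$ and a sign $\zeta=\pm1$ with $\mathrm{Prob}\{\zeta=1\mid j\}=\theta_j$. All masked inputs have the same common part. The parameter $\theta$ affects only the signs.

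We tell the algorithm which inputs are masked, and disclose all plain inputs. Diagonal kernel values are then known. Call a request involving two distinct inputs a *hit* if they lie in the same cell. We *open* a masked input, disclosing its cell and sign, as soon as it has taken part in a hit or in $d/2$ requests. The answers to all requests are determined by the disclosed information.

Let $N$ be the number of opened inputs. Let $\mathcal G$ be generated by the internal randomness of the algorithm, the labels, the disclosed information and the cells of all inputs. The output coefficients $c_i$ are $\mathcal G$-measurable.

**Lemma 4.** *Suppose that the algorithm has cost at most $B$.*

*(a) For every $\theta$, we have $\mathbb E_\theta N\le8B/d$.*

*(b) Given $\mathcal G$ and $\theta$, the unopened signs are independent and have their original laws. The likelihood of $\mathcal G$ depends on $\theta$ only through the product of the probabilities of the opened signs.*

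*Proof.* Condition on the internal randomness, the labels and the plain inputs. A given history of disclosures occurs exactly when the opened inputs have the disclosed values and each request that was not a hit involved different cells.

An unopened input has taken part in fewer than $d/2$ requests. Given the history and all other cells, its cell is therefore uniform on a set of more than $d/2$ values. So a request involving it is a hit with conditional probability at most $2/d$. Each hit opens at most two inputs, which accounts for at most $4B/d$ openings in expectation. Each request involves two inputs, so the second opening rule accounts for at most $4B/d$ more. This proves (a).

Now condition on all cells as well. The signs are independent, and the choice of the next sign to disclose, or the decision to stop, depends only on signs already disclosed. This proves (b). □

### 4.2 The bound $T^{2p}$

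With probability $1/2$ the input is plain and equals $be_*$. Otherwise it is masked and equals $b_ve_*+\kappa e_{j,\zeta}$. Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $\{1/4,3/4\}$. The vector

$$w^*=\frac{s_0}be_*+\frac v\kappa\sum_{j,\zeta}e_{j,\zeta}$$

predicts $s_0$ at every input. Each masked value has probability at least $1/(8d)$, so (4.1) gives

$$\mathcal E(w^*+u)-\mathcal E(w^*)\ge\frac{ab}2|u_*|+\frac a{8d}\sum_{j,\zeta}|b_vu_*+\kappa u_{j,\zeta}|\ge\frac a8\Big(b|u_*|+\frac\kappa d\sum_{j,\zeta}|u_{j,\zeta}|\Big).\tag{4.2}$$

Let $\hat w$ be the output of an algorithm of cost at most $d^2/16$. By Lemma 4(a), at least $d/2$ cells contain no opened input, in expectation. For such a cell, Lemma 4(b) shows that $\theta_j$ is still uniform given $\mathcal G$, and that

$$\mathbb E[\kappa\hat w_{j,1}\mid\mathcal G,\theta]=\theta_jD_j,\qquad D_j=\kappa^2\sum_{i\text{ in cell }j}c_i.$$

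For every real $D$ we have $\frac12|D/4-v|+\frac12|3D/4-v|\ge v/3$. Jensen's inequality therefore yields

$$\mathbb E\sum_{j=1}^d|\hat w_{j,1}-w_{j,1}^*|\ge\frac{dv}{6\kappa}.\tag{4.3}$$

This holds on average over $\theta$, hence for some $\theta$. Let $d$ be the least even integer with $d\ge T^p$, so that $\gamma\asymp1/T$ and $d^2\ge T^{2p}$.

*Generalization error.* Take $v=\sqrt\gamma\le v_0$. Then $\|w^*\|^2=s_0^2/b^2+2$, which is at most $R_0^2$ for a suitable $R_0$. By (4.2) and (4.3), the expected excess error is at least $a\sqrt\gamma/48\asymp1/\sqrt T$.

*Strong error.* Take $v=a\gamma/(8\lambda)$, which is at most $v_0$ when $\lambda\le\lambda_0$ and $T\ge\lambda^{-2}$. Then $\lambda|s_0|/b\le ab/8$ and $\lambda v/\kappa=a\kappa/(8d)$. So the right side of (4.2) is at least $\lambda|\langle w^*,u\rangle|$, which shows that $f_\lambda=w^*$. By (4.3) and the Cauchy–Schwarz inequality,

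$$\mathbb E\|\hat w-f_\lambda\|_K\ge\frac{\sqrt d\,v}{6\kappa}=\frac{a\sqrt\gamma}{48\lambda}\asymp\frac1{\lambda\sqrt T}.$$

### 4.3 The bounds $T$ and $T^{1+p/2}$

In the second construction, the sign determines on which side of the kink an example falls. One coordinate of the solution depends on the proportion of examples on each side.

Let $q=a/16$. The inputs are as follows.

| Input | Probability | Type |
|---|---|---|
| $be_*$ | $1/2-q$ | plain |
| $b_ve_*+\kappa e_j$ | $1/(2d)$ for each $j$ | plain |
| $be_*+be_0+\zeta\kappa e_j$ | $q$ in total | masked |

For $\sigma=\pm1$ and $0<\alpha\le a/2$, let every $\theta_j$ equal $\theta^\sigma=(a_-+\sigma\alpha)/(a_++a_-)$. Write $\mathcal E_\sigma$ for the corresponding generalization error. The vector

$$w^t=\frac{s_0}be_*+\frac tbe_0+\frac v\kappa\sum_{j=1}^de_j$$

predicts $s_0$ at the plain inputs and $s_0+t+\zeta v$ at the masked ones.

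Every vector has the form $w^t+u$ with $u\perp e_0$. Put $\Lambda(u)=b|u_*|+\frac\kappa d\sum_{j=1}^d|u_j|$. By (4.1), adding $u$ increases the contribution of the plain inputs by at least

$$\frac{3ab}8|u_*|+\frac a{8d}\sum_{j=1}^d|b_vu_*+\kappa u_j|\ge\frac a8\Lambda(u).$$

It decreases the contribution of the masked inputs by at most $q\Lambda(u)$. Thus

$$\mathcal E_\sigma(w^t+u)\ge\mathcal E_\sigma(w^t)+q\Lambda(u).\tag{4.4}$$

By (2.1), the convex function $t\mapsto\mathcal E_\sigma(w^t)$ is linear on $[-v,v]$, with slope $q(\theta^\sigma a_+-(1-\theta^\sigma)a_-)=q\sigma\alpha$. It decreases for $t<-v$ and increases for $t>v$. Hence $w^{-\sigma v}$ minimizes $\mathcal E_\sigma$ over the whole space.

The coordinate $\hat w_0=b\sum_{i\text{ masked}}c_i$ is $\mathcal G$-measurable. By Lemma 4(b) and the chain rule, the Kullback–Leibler divergence between the two laws of $\mathcal G$ equals $\mathbb EN$ times the divergence between the two laws of one sign. The numbers $\theta^{\pm1}$ are bounded away from $0$ and $1$, so this is at most

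$$C\alpha^2\,\mathbb EN\le8C\alpha^2B/d.\tag{4.5}$$

If $B\le cd/\alpha^2$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. For one of the two values of $\sigma$ we then have

$$\mathrm{Prob}_\sigma\{\sigma\hat w_0\ge0\}\ge1/4.\tag{4.6}$$

*Generalization error.* Take $d=2$, $v=v_0$ and $\alpha=a/(2\sqrt T)$, so that $d/\alpha^2\asymp T$. The norm of $w^{-\sigma v}$ is a constant, and we take $R_0$ at least this large. The excess error is always nonnegative. On the event in (4.6) it is at least $q\alpha v_0\asymp1/\sqrt T$.

*Strong error.* Let $d$ be the least even integer with $d\ge T^{p/2}$, so that $\gamma\asymp T^{-1/2}$. Take $\alpha=\gamma$ and $v=q\gamma/\lambda$. Then $d/\alpha^2\asymp T^{1+p/2}$, and $v\le v_0$ because $T\ge\lambda^{-2}$.

For $\lambda\le\lambda_0$ and $u\perp e_0$ we have $\lambda|\langle w^t,u\rangle|\le q\Lambda(u)$. By (4.4), $f_\lambda=w^t$, where $t$ minimizes $\mathcal E_\sigma(w^t)+\lambda t^2/(2b^2)$. This gives $t=-\sigma b^2v$. On the event in (4.6), therefore,

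$$\|\hat w-f_\lambda\|_K\ge bv\asymp1/(\lambda\sqrt T).$$

**Proof of Theorems 1(b) and 2(b).** For Theorem 1, use Section 4.2 if $p\ge1/2$ and Section 4.3 otherwise. For Theorem 2, make the same choice at $p=2/3$. □

Since $N\le n$, the left side of (4.5) is also small for every algorithm with $n\le cT$ examples. This proves the remark following Theorem 2.

## Appendix

We use the following form of Bernstein's inequality [14, Section 3]. Let $A_i$ be independent, centred, self-adjoint Hilbert–Schmidt operators with $\|A_i\|\le1$. Suppose that $\sum_i\mathbb EA_i^2$ has norm at most $\sigma^2$ and trace at most $D\sigma^2$, where $D\ge1$. Then

$$\mathrm{Prob}\Big\{\Big\|\sum_iA_i\Big\|>t\Big\}\le28D\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big),\qquad t\ge\sigma+\tfrac13.\tag{A.1}$$

**Proof of Proposition 1.** Put $\varrho_l(x)=\|(I-P_l)K_x\|_K^2$ and $L_l=(I-P_l)L_K(I-P_l)$. The first inequality in (2.2) says that $\|L_l\|\le2^{-l}$, which holds for $l=0$. It implies the second, because

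$$\int\varrho_l\,d\rho_X=\mathrm{tr}\,L_l\le\sum_j\min\{2^{-l},j^{-1/p}\}\le C2^{-(1-p)l}.$$

Given $S_l$, read $N_l=\lceil C_2J\rceil2^l$ fresh inputs, where $C_2$ is a large constant. For each input $x$, draw an independent uniform $U\in[0,1]$, and *accept* $x$ if $U<\varrho_l(x)$. To decide this, compute the nonincreasing sequence $\varrho_0(x),\varrho_1(x),\dots,\varrho_l(x)$ in order, and reject $x$ at the first value not exceeding $U$. Form $S_{l+1}$ by adding the accepted inputs to $S_l$, up to a limit of $C_3J2^{pl}$ new points. Summing these limits gives the bound on $|S_l|$.

Suppose that (2.2) holds up to level $l$. The number of accepted inputs is binomial with mean at most $CC_2J2^{pl}$. For $C_3$ large, Chernoff's bound shows that the limit is exceeded with probability at most $T^{-5}$.

Let $\xi_i=(I-P_l)K_{x_i}/\sqrt{\varrho_l(x_i)}$ if $x_i$ is accepted, and $\xi_i=0$ otherwise. Then $\mathbb E\,\xi_i\otimes\xi_i=L_l$. The operators $A_i=L_l-\xi_i\otimes\xi_i$ satisfy $\|A_i\|\le1$ and $\mathbb EA_i^2\preceq L_l$. Apply (A.1) with $\sigma^2=N_l2^{-l}\ge C_2J$, $t=\sigma^2/2$ and $D\le C2^{pl}$. For $C_2$ large, it gives $\|\sum_iA_i\|\le N_l2^{-l-1}$, except with probability $T^{-5}$.

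Outside these two exceptional events, every $f\perp H_{l+1}$ is orthogonal to all the $\xi_i$. Consequently

$$N_l\|f\|_\rho^2=\Big\langle f,\sum_iA_if\Big\rangle_K\le N_l2^{-l-1}\|f\|_K^2.$$

This is (2.2) at level $l+1$. The total failure probability is at most $2JT^{-5}\le1/T$.

As long as (2.2) holds, the expected number of evaluations spent on one input is at most

$$1+\sum_{i<l}|S_{i+1}|\int\varrho_i\,d\rho_X\le CJ\sum_{i\le J}2^{(2p-1)i}\le CJ^2T^{\max\{0,2p-1\}}.$$

There are $O(JT)$ inputs in total. After a failure, the remaining cost is at most $CJ^2T^2$, which contributes $O(1)$ to the expectation. Finally, the kernel matrix of $S_J$ costs at most $CJ^2T^{2p}$ evaluations. □

**Proof of Proposition 2.** We may assume $\sigma>0$. Put $D=mJ$ and $M=\sigma\sqrt{n/D}$. Let $\bar g_h$ be $g_h$ truncated to $[-M,M]$. Then

$$|g_h-\bar g_h|\le u_h:=\big(|w+\langle h,\Phi\rangle_K|-M\big)_+,\qquad\mathbb Eu_h\le\sigma^2/M=\sigma\sqrt{D/n}.$$

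For each $z$, $u_h(z)$ is a 1-Lipschitz function of $\langle h,\Phi(z)\rangle_K$. Symmetrization and contraction give

$$\mathbb E\sup_h(\widehat{\mathbb E}_n-\mathbb E)u_h\le2r\sqrt{\mathbb E\|\Phi\|_K^2/n}.$$

Since $|(\widehat{\mathbb E}_n-\mathbb E)(g_h-\bar g_h)|\le(\widehat{\mathbb E}_n-\mathbb E)u_h+2\mathbb Eu_h$, the truncation error satisfies the required bound.

The ball has an $(r/T)$-net with at most $(3T)^m$ points. The functions $\bar g_h$ are bounded by $M$ and have variance at most $\sigma^2$. By the scalar Bernstein inequality and a union bound, their expected maximal deviation over the net is at most

$$C\big(\sigma\sqrt{D/n}+MD/n\big)=2C\sigma\sqrt{D/n}.$$

Passing from the net to the ball adds at most $8r/T$. □
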